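\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\M}{\mathscr{M}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\allowdisplaybreaks

\title{\textbf{Affine robustness without consistency\\ for Dirichlet process mixtures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arbel, Corradin and Nipoti showed that location-scale Dirichlet process mixtures of Gaussians, with a fixed normal/inverse-Wishart base measure, are asymptotically robust in $L^1$ to affine transformations of data with a regular density. We study how far this result can be extended, assuming only a finite logarithmic moment. For univariate data we give a necessary and sufficient condition on the data generating distribution, and show that robustness to one change of scale implies robustness to all affine transformations. Consistency is not needed: the condition holds for a distribution whose support has Hausdorff dimension zero. It fails whenever a set of packing dimension less than one has positive probability. Even for densities within a constant factor of the standard normal, robustness can set in arbitrarily slowly. In every dimension, we give a necessary and sufficient condition for the version of robustness in which the two random densities are compared at a new observation. The proofs show that the posterior concentrates on the approximate solutions of a deterministic penalised likelihood problem.
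\end{abstract}

\section{Introduction}\label{sec:intro}

The units in which a variable is recorded are a convention, and their effect on a density estimate ought to fade as data accumulate. For a Bayesian procedure this is not automatic, because the prior is itself expressed in some units. \citet{Arb21} studied the question for the location-scale Dirichlet process mixture of Gaussians (DPM-G) of \citet{Lo84} and \citet{Mue96}. They fit the same model to a sample and to an affine image of it, and call the model asymptotically robust if the two posterior random densities, expressed in the same units, merge in $L^1$. They prove robustness when the data have a bounded, positive and locally regular density with a moment of order larger than two.

As those authors point out, robustness compares two posteriors with each other and not with the truth. Their proof nevertheless shows that both posteriors are consistent. It is therefore unclear whether robustness is anything more than a by-product of consistency. The two properties can be told apart by letting the data come from a distribution with no density. Consistency in $L^1$ is then impossible, while the definition of robustness needs no change.

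The results known to us do not cover this case. Consistency theorems for DPM-G models \citep{Tok06,Can17}, including those for rescaled data \citep{Shi19}, assume a true density in the Kullback--Leibler support of the prior. So does the recent work of \citet{Bar26} on location mixtures, which uses the same moment condition as we do. The theory of misspecified models \citep{Kle06} gives concentration around a Kullback--Leibler projection of the truth on the model. For a singular distribution the expected log-likelihood is unbounded over Gaussian mixtures, and there is no such projection.

Our contribution has three parts, all under a finite logarithmic moment. First, we characterise the univariate distributions at which the model is robust (Theorem~\ref{thm:line}). The condition is that a certain adaptive histogram of the distribution should change little when the sample size is doubled. The histograms need not converge. Second, in every dimension we characterise the distributions at which the ratio of the two random densities, evaluated at a new observation, tends to one (Theorem~\ref{thm:multi}). For the $L^1$ distance in dimension two or more, our characterisation covers only a class of product distributions. Third, we give univariate examples that mark the limits of the theorem of \citet{Arb21}. Robustness can hold on a support of Hausdorff dimension zero, it can fail for a distribution of full dimension, and under the original assumptions it admits no rate.

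Several tools are borrowed. The adaptive partition is of the type introduced in approximation theory by \citet{Bir67}. The comparison of a maximiser with its average with a competitor goes back to \citet{Pfa88} and \citet{vdG93}, and the truncation of the stick-breaking series follows \citet{She13}. Penalties on the component precisions are familiar in likelihood inference for finite mixtures \citep{Ciu03,Che09}. A deterministic variational limit of a different kind was found by \citet{Raj19}, for the most probable partition when the component covariance is fixed.

Section~\ref{sec:model} fixes the model and the notions of robustness. The characterisations are stated in Section~\ref{sec:theory} and the examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} concludes, and Appendix~\ref{sec:proofs} contains the proofs.

\section{Modelling framework}\label{sec:model}

Let $X_1,X_2,\ldots$ be independent observations from a distribution $F$ on $\R^d$. We write $F\psi=\int\psi\,\ddr F$, and we assume throughout that
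\begin{equation}\label{eq:L}
\int\log(1+\|x\|)\,F(\ddr x)<\infty. \tag{L}
\end{equation}
A class of distributions is called \emph{admissible} if $\log(1+\|x\|)$ is uniformly integrable over it.

For $\theta=(\mu,Q)$, let $\phi_\theta$ be the Gaussian density with mean $\mu$ and precision matrix $Q=\Sigma^{-1}$. The DPM-G prior $\Pi$ is the law of
\[
f=\sum_{j\ge1}w_j\phi_{\theta_j},\qquad w_j=\xi_j\prod_{i<j}(1-\xi_i),
\]
where the $\xi_j\sim\mathrm{Beta}(1,\alpha)$ and the $\theta_j\sim P_0$ are all independent \citep{Set94}. Under $P_0$, $\mu\sim N_d(m_0,B_0)$ and $\Sigma\sim IW(\nu_0,S)$ independently. Thus $Q$ has density proportional to $\det(Q)^{(\nu_0-d-1)/2}e^{-\Tr(SQ)/2}$, and $\Tr(SQ)\sim\chi^2_{\nu_0d}$. The numbers $\alpha>0$ and $\nu_0>d-1$, the vector $m_0$ and the positive definite matrices $B_0$ and $S$ are fixed and otherwise arbitrary.

Let $g(x)=\Cm x+b$ be an invertible affine transformation. We call it a \emph{change of scale} if $\Cm=cI$ with $|c|\ne1$. Let $f_1$ and $f_2$ be posterior draws given $X_1,\ldots,X_n$ and given $g(X_1),\ldots,g(X_n)$, and put $f_2^g=|\det\Cm|\,f_2\circ g$. By Proposition~1 of \citet{Arb21}, $f_2^g$ is a posterior draw given $X_1,\ldots,X_n$ under the hyperparameters
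\begin{equation}\label{eq:pull}
\big(g^{-1}(m_0),\ \Cm^{-1}B_0\Cm^{-\intercal},\ \nu_0,\ S_g\big),\qquad S_g=\Cm^{-1}S\Cm^{-\intercal}.
\end{equation}
The joint law of $(f_1,f_2)$ given the data may be any coupling of the two posteriors that depends measurably on the data. All our results, positive and negative, hold for every such choice.

The model is \emph{$L^1$-robust to $g$} at $F$ if $\|f_1-f_2^g\|_1\to0$ in probability. Theorem~1 of \citet{Arb21} establishes this property when $\nu_0>(d+1)(2d-3)$ and $F$ has a density $f^*$ such that
\begin{itemize}
\item[A1.] $f^*$ is positive and bounded;
\item[A2.] $f^*$ has a finite moment of some order larger than two;
\item[A3.] $f^*(x)\log^2\inf_{\|y-x\|<\delta}f^*(y)$ is bounded, for some $\delta>0$.
\end{itemize}
We also say that the model is \emph{ratio-robust to $g$} at $F$ if $f_1(X_{n+1})/f_2^g(X_{n+1})\to1$ in probability. Equivalently, $\rho_F(f_1,f_2^g)\to0$ in probability, for the pseudo-metric
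\[
\rho_F(f,f')=F\big(1\wedge|\log(f/f')|\big).
\]

\section{Theoretical results}\label{sec:theory}

\subsection{The posterior as a penalised maximiser}

Let $\M$ be the set of finite or countable Gaussian mixture densities $q=\sum_jw_j\phi_{\theta_j}$, each taken together with its representation, whose \emph{total precision}
\[
T(q)=\sum_j\Tr Q_j
\]
is finite. The weights do not appear in this sum. Put $T_S(q)=\sum_j\Tr(SQ_j)$ and
\[
J_n(q)=F\log q-\frac{T_S(q)}{2n},\qquad V_n=\sup_{q\in\M}J_n(q).
\]
We call $q$ \emph{$\delta$-optimal} if $J_n(q)\ge V_n-\delta$. A sequence $(q_n)$ is \emph{asymptotically optimal for $S$} if $V_n-J_n(q_n)\to0$.

\begin{prop}\label{prop:var}
Let $F$ be a distribution on $\R^d$ satisfying \eqref{eq:L}. There is a sequence $\delta_n\to0$ such that, with probability tending to one, the posterior draw $f_1$ satisfies
\[
\|f_1-q\|_1\le\delta_n\quad\text{and}\quad\rho_F(f_1,q)\le\delta_n
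\]
for some $\delta_n$-optimal $q\in\M$. This holds uniformly over any admissible class.
\end{prop}

The functional $J_n$ does not involve the sample, and it involves the prior only through $S$. By \eqref{eq:pull}, multiplying the data by $c$ multiplies the penalty by $c^{-2}$. The question is therefore whether the approximate maximisers are sensitive to the size of the penalty.

\subsection{An exact condition for $L^1$-robustness on the line}

Let $d=1$ and $t>0$. Start from the partition of $\R$ into $[-1,0)$, $[0,1)$ and the intervals $[2^k,2^{k+1})$ and $[-2^{k+1},-2^k)$, $k\ge0$. Halve every cell $I$ for which
\[
t\,F(I)\,|I|^2>1,
\]
and repeat until there is no such cell. Call the resulting partition $\D_t$, and let
\[
p_t=\sum_{I\in\D_t}\frac{F(I)}{|I|}\one_I
\]
be the histogram of $F$ on it. The rule mirrors $J_n$: resolving $I$ affects about $nF(I)$ observations and costs about $|I|^{-2}$ in log prior density.

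\begin{theo}\label{thm:line}
Let $F$ be a distribution on $\R$ satisfying \eqref{eq:L}. The following are equivalent.
\begin{enumerate}
\item[(i)] The DPM-G model is $L^1$-robust at $F$ to every invertible affine transformation.
\item[(ii)] It is $L^1$-robust at $F$ to one change of scale.
\item[(iii)] $\|p_{2t}-p_t\|_1\to0$ as $t\to\infty$.
\end{enumerate}
When they hold, $\|f_1-p_n\|_1\to0$ in probability. The equivalence remains true if all three convergences are required to be uniform over an admissible class.
\end{theo}

If $F$ has a density, then $p_t$ converges to it in $L^1$, by the theorems of Lebesgue and Scheff\'e. Hence (iii) holds for every univariate density satisfying \eqref{eq:L}. This includes the Student's $t$-distribution with two degrees of freedom, which violates A2 and was examined numerically by \citet{Arb21}. Condition (iii) is, however, much weaker than convergence of $p_t$. When it holds for a singular $F$, both posteriors follow the same deterministic sequence $p_n$, which has no limit in $L^1$.

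\subsection{Multivariate data}

In dimension $d$ the role of the histograms is taken by
\[
\Lambda(t)=\sup\{F\log q:\ q\in\M,\ T(q)\le t\},\qquad t\ge d,
\]
the best expected log-likelihood available with total precision $t$.

\begin{theo}\label{thm:multi}
Let $F$ be a distribution on $\R^d$ satisfying \eqref{eq:L}. The following are equivalent.
\begin{enumerate}
\item[(i)] The DPM-G model is ratio-robust at $F$ to every invertible affine transformation.
\item[(ii)] It is ratio-robust at $F$ to one change of scale.
\item[(iii)] $\Lambda(2t)-\Lambda(t)\to0$ as $t\to\infty$.
\end{enumerate}
For $d=1$ they are equivalent to the conditions of Theorem~\ref{thm:line}.
\end{theo}

Recall that a set has packing dimension less than $d$ if, for some $s<d$, it is covered by countably many compact sets, each of which is covered by at most $\sigma^{-s}$ balls of radius $\sigma$ for all small $\sigma$ \citep[Chapter~3]{Fal03}.

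\begin{coro}\label{cor:dim}
Suppose that $F$ satisfies \eqref{eq:L} and gives positive mass to a Borel set of packing dimension less than $d$. Then ratio-robustness fails for every change of scale. If $d=1$, so does $L^1$-robustness.
\end{coro}

The corollary applies to atoms, to mass on a smooth submanifold of lower dimension and to the Cantor distribution. The $L^1$ characterisation extends to the following products.

\begin{prop}\label{prop:prod}
Let $d\ge2$ and $F=G\otimes N_{d-1}(0,I)$, where $G$ is a compactly supported distribution on $\R$. Then conditions (i)--(iii) of Theorem~\ref{thm:line} are equivalent, with $p_t$ the histogram of $G$.
\end{prop}

\section{Examples}\label{sec:examples}

\subsection{Singular distributions}

Let $F$ be the law of a number in $[0,1]$ with independent binary digits, the $k$th being $1$ with probability $(1+a_k)/2$, where $|a_k|<1$. Halving a cell $I$ of length $2^{1-k}$ changes the histogram by $|a_k|F(I)$ in $L^1$, and a cell is halved at most once between $t$ and $2t$. So the model is $L^1$-robust whenever $a_k\to0$. By the theorem of \citet{Kak48}, $F$ is singular if $\sum_ka_k^2=\infty$. The choice $a_k=(k+1)^{-1/2}$ thus gives a distribution at which the model is robust, although every posterior draw is at the largest possible total variation distance from the truth.

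The next result shows that packing dimension cannot be replaced by Hausdorff dimension in Corollary~\ref{cor:dim}, and that the converse of the corollary is false.

\begin{prop}\label{prop:ex}
There are distributions $F_0$ and $F_1$ on $[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] The support of $F_0$ has Hausdorff dimension zero, and the model is $L^1$-robust at $F_0$ to every invertible affine transformation.
\item[(b)] $F_1$ gives no mass to Borel sets of Hausdorff dimension less than one, and $L^1$-robustness at $F_1$ fails for every change of scale.
\end{enumerate}
\end{prop}

By Proposition~\ref{prop:prod}, in every dimension there are singular distributions at which the model is $L^1$-robust and others at which it is not.

\subsection{Regular densities}

The uniform part of Theorem~\ref{thm:line} implies that no rate can be added to the theorem of \citet{Arb21} under its own assumptions. Let $\phi$ be the standard normal density.

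\begin{prop}\label{prop:slow}
Let $d=1$, let $g$ be a change of scale and let $\varepsilon_n\to0$. There is a continuous density $f^*$ with $\phi/2\le f^*\le3\phi/2$, and hence satisfying A1--A3, under which
\[
\E\|f_1-f_2^g\|_1>\varepsilon_n\quad\text{for infinitely many }n.
\]
\end{prop}

\section{Conclusions}\label{sec:conclusions}

Asymptotic robustness of the DPM-G model is strictly weaker than consistency. In the variational problem that governs the posterior, a change of scale acts as a change of sample size by a constant factor. On the line, and under \eqref{eq:L}, the model is robust exactly when such a change reveals a vanishing amount of new structure in $F$.

We have not characterised $L^1$-robustness for general multivariate distributions. Components that are thin in different directions can cross, and our comparison of $\rho_F$ with the $L^1$ distance does not apply to them. Our negative results concern the posterior random densities, as does the original definition of robustness. We have not proved them for posterior means, or for models with a hyperprior on $S$.

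\appendix
\section{Appendix}\label{sec:proofs}

Implied constants may depend on $d$, $\alpha$, the hyperparameters and $g$. In Sections~\ref{app:opt}--\ref{app:line} they depend on $F$ only through an admissible class containing it. Every limit in those sections is uniform over the class when the hypotheses are, which gives the uniform statements.

\subsection{Approximate maximisers}\label{app:opt}

We have $\phi_\theta\le(\Tr Q)^{d/2}$, and so $q\le T(q)^{d/2}$ for $q\in\M$. The mixture
\[
h=\sum_{k\ge1}2^{-k}\phi_{(0,4^{-k}I)}
\]
satisfies $T(h)=d/3$ and $(1+\|x\|)^{-d-1}\lesssim h(x)\le1$. By \eqref{eq:L}, $\Lambda(t)$ and $V_n$ are therefore finite, and $V_n$ is bounded below. We also have
\begin{equation}\label{eq:VL}
V_n\ge\Lambda(t)-\|S\|t/(2n).
\end{equation}
Let $q^{[\beta]}$ be obtained from $q$ by multiplying every precision matrix by $\beta>0$. Then
\begin{equation}\label{eq:infl}
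T_S(q^{[\beta]})=\beta T_S(q),\qquad q^{[\beta]}\ge\beta^{d/2}q\quad\text{if }\beta\le1.
\end{equation}

\begin{lemma}\label{lem:opt}
If $q$ is $\delta$-optimal, then $T_S(q)/(2n)\le2\delta+d\log2$ and, for all $r\in\M$ and $0<\beta\le1$,
\begin{equation}\label{eq:first}
F\log\Big(1+\beta^{1+d/2}\,\frac rq\Big)\le\delta+\beta\Big(1+\frac{T_S(r)}{2n}\Big).
\end{equation}
Consequently, if $(q_n)$ and $(q_n')$ are asymptotically optimal for $S$ and $S'$, then:
\begin{enumerate}
\item[(a)] $T(q_n)=O(n)$;
\item[(b)] $r_n/q_n$ is bounded in $F$-probability whenever $r_n\in\M$ and $T(r_n)=O(n)$;
\item[(c)] $\rho_F(q_n,q_n')\to0$ implies $F|\log(q_n'/q_n)|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two inequalities follow from \eqref{eq:infl}, on comparing $J_n(q)$ with the values of $J_n$ at $q^{[1/2]}$ and at $(q+\beta r^{[\beta]})/(1+\beta)$. They give (a) and, with $\beta=1$, (b). For (c), put $e^{-K}=\beta^{1+d/2}$ and use $\log^+z\le(K\wedge\log^+z)+\log(1+e^{-K}z)$. Then \eqref{eq:first} gives $\limsup_nF\log^+(q_n'/q_n)\lesssim\beta$. Let $\beta\to0$, and then exchange the two sequences.
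\end{proof}

The next lemma is the reason why a single change of scale suffices.

\begin{lemma}\label{lem:kink}
Let $(q_n)$ and $(q_n')$ be asymptotically optimal for $S$ and $\lambda S$, where $\lambda\ne1$. If $\rho_F(q_n,q_n')\to0$, then $\Lambda(2t)-\Lambda(t)\to0$.
\end{lemma}

\begin{proof}
Put $R_n=T_S(q_n)/(2n)$ and $R_n'=T_S(q_n')/(2n)$. By Lemma~\ref{lem:opt}(c), $F\log q_n-F\log q_n'\to0$. Comparing each sequence with the other gives $R_n\le R_n'+o(1)$ and $\lambda R_n'\le\lambda R_n+o(1)$. Hence $(q_n)$ is asymptotically optimal for both $S$ and $\lambda S$. With $\lambda_-=1\wedge\lambda$, $\lambda_+=1\vee\lambda$ and $0<s<1$, it follows that
\begin{align*}
F\log q_n^{[1+s]}&\le F\log q_n+\lambda_-sR_n+o(1),\\
F\log q_n^{[1-s]}&\le F\log q_n-\lambda_+sR_n+o(1).
\end{align*}
A single Gaussian satisfies $\phi_\theta^{[1+s]}\phi_\theta^{[1-s]}=(1-s^2)^{d/2}\phi_\theta^2$. By the Cauchy--Schwarz inequality, $q_n^{[1+s]}q_n^{[1-s]}\ge(1-s^2)^{d/2}q_n^2$. Adding the two bounds gives
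\[
(\lambda_+-\lambda_-)\limsup_nR_n\le-\frac d{2s}\log(1-s^2).
\]
Letting $s\to0$ shows that $T(q_n)=o(n)$. For fixed $\varepsilon>0$ and large $n$, \eqref{eq:VL} now yields
\[
\Lambda(\varepsilon n)\ge F\log q_n\ge V_n-o(1)\ge\Lambda(3\varepsilon n)-2\varepsilon\|S\|-o(1).
\]
Take $n=\lfloor t/\varepsilon\rfloor$. Since $\Lambda$ is nondecreasing, $\limsup_t\{\Lambda(2t)-\Lambda(t)\}\le2\varepsilon\|S\|$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}

We first show that mixtures of total precision about $n$ can be described with far fewer than $n$ parameters. Let $\kappa=n^\gamma$, with $\gamma>0$ chosen below, and put
\[
N=n\log^3n,\qquad\omega(x)=e^{-\|x\|^2/(2\kappa^2)},\qquad\|\cdot\|_*=\|\cdot\|_1+\|\cdot\|_\infty.
\]
For $\lambda\ge\kappa^4$ let
\[
\Theta(\lambda)=\{(\mu,Q):\ \|\mu\|\le\kappa^{3/2},\ Q\ge\kappa^{-2}I,\ \Tr Q\le\lambda\}.
\]
This set is convex and has diameter $O(\lambda)$. On it, the derivatives of $\phi_\theta$ in $\theta$ have $\|\cdot\|_*$-norm $O(\lambda^{1+d/2})$. So there is $D\ge d$, depending only on $d$, such that for large $n$ the set $\Theta(\lambda)$ contains a grid of at most $\lambda^D$ points with the following property: every $\theta\in\Theta(\lambda)$ has a grid point $\hat\theta$ with
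\[
\|\phi_\theta-\phi_{\hat\theta}\|_*+\|Q-\hat Q\|\le\lambda^{-d-1}.
\]
We set $\gamma=1/\{10(D+1)\}$. The notation $T$ and $T_S$ is also used for mixtures of mass different from one.

\begin{lemma}\label{lem:net}
For large $n$ there is a finite set $\mathscr U_n$ of Gaussian mixtures of mass at most one, each with at most $K_n$ components, all in $\Theta(n^2)$, such that $K_n\kappa^3=o(n)$, $\log|\mathscr U_n|\lesssim K_n\log n$ and the following holds. For every $f=\sum_jw_j\phi_{\theta_j}$ of mass at most one with $T(f)\le N$, there is $u\in\mathscr U_n$ with
\[
\|\omega f-u\|_*\le\kappa^{-4d},\qquad T_S(u)\le\sum_j\Tr(SQ_j)\one\{\Tr Q_j>\kappa^4\}+o(n),
\]
uniformly in $f$.
\end{lemma}

\begin{proof}
For each component, $\omega\phi_\theta=a\phi_{\theta'}$ with $a\le1$ and $Q'=Q+\kappa^{-2}I$. If $\|\mu'\|>\kappa^{3/2}$, the maximum of this function is $\omega(\mu')\phi_\theta(\mu')\le e^{-\kappa/2}N^{d/2}$, and its integral is at most $(2\pi\kappa^2)^{d/2}$ times as large. Discard these components.

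Move each remaining $\theta'$ to the grid of $\Theta(2\kappa^4)$ if $\Tr Q\le\kappa^4$, and to the grid of $\Theta(n^2)$ otherwise. After merging equal components there are at most $K_n=(2\kappa^4)^D+N/\kappa^4$ of them, and $K_n\kappa^3\lesssim n^{2/5}+N/\kappa=o(n)$. Round the weights down to multiples of $n^{-d-3}$. This defines $u$ and gives the bound on $|\mathscr U_n|$.

Discarding, moving and rounding cause an error of at most
\[
e^{-\kappa/2}n^{O(1)}+(2\kappa^4)^{-d-1}+K_nn^{-d-3}(1+n^d)\le\kappa^{-4d}.
\]
The first grid contributes $O(\kappa^{4(D+1)})=o(n)$ to $T_S(u)$. For each of the at most $N/\kappa^4$ other components, $\Tr(SQ)$ has changed by $O(1)$.
\end{proof}

Let $B=\{\|x\|^2\le\kappa\}$ and $\ell_n(x)=\log n+\log(1+\|x\|)$, and let $\Pn$ be the empirical measure. Outside $B$ we have $\log n\lesssim\log(1+\|x\|)$. So \eqref{eq:L} and Markov's inequality give
\begin{equation}\label{eq:tail}
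F(\ell_n\one_{B^c})=o(1),\qquad\Pn(\ell_n\one_{B^c})=o_P(1).
\end{equation}
To $u\in\mathscr U_n$ we attach $v=u+\kappa^{-d}h$. Then $|\log v|\lesssim\ell_n$ everywhere, while on $B$ we have $v\gtrsim\kappa^{-2d}$ and $|\log v|\lesssim\log n$. Since $\log|\mathscr U_n|=o(n/\log^2n)$, Hoeffding's inequality, a union bound and \eqref{eq:tail} show that
\begin{equation}\label{eq:ulln}
\max_{u\in\mathscr U_n}\big|\Pn(\one_B\log v)-F\log v\big|=o_P(1).
\end{equation}
Moreover $\omega\to1$ uniformly on $B$. Hence, for any function $f$,
\begin{equation}\label{eq:onB}
\|\omega f-u\|_\infty\le2\kappa^{-4d}\quad\Longrightarrow\quad|f-u|\le o(1)\,v\ \text{ on }B.
\end{equation}

\medskip\noindent\emph{Step 1: the marginal likelihood.} We claim that $Z_n=\int\prod_{i\le n}f(X_i)\,\Pi(\ddr f)$ satisfies
\begin{equation}\label{eq:den}
\log Z_n\ge nV_n-o_P(n).
\end{equation}
Take a $(1/n)$-optimal $q$. By Lemma~\ref{lem:opt}, $T(q)=O(n)$, so Lemma~\ref{lem:net} provides $u$ and $v$. By \eqref{eq:tail} and \eqref{eq:onB}, $F\log v\ge F\log q-o(1)$. The mixture
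\[
u'=(1-2\kappa^{-1/4})\big(u+\kappa^{-1/4}\phi_{(0,I/\kappa)}\big)
\]
has $k\le K_n+1$ components and mass at most $1-\kappa^{-1/4}$. On $B$ we have $\kappa^{-1/4}\phi_{(0,I/\kappa)}\ge\kappa^{-d}$ for large $n$, and so $u'\ge(1-o(1))v$ there.

Let $W_n$ be the prior event that $\theta_1,\ldots,\theta_k$ lie within $n^{-D'}$ of the parameters of $u'$, and that $w_1,\ldots,w_k$ exceed its weights by amounts in $[0,n^{-D'}]$. Choose the constant $D'$ so large that, on $W_n$, each of these kernels is within $1/n$ of its target in supremum norm and $1-\sum_{j\le k}w_j\ge1/n$. Then on $W_n$
\[
f\ge(1-o(1))v\ \text{ on }B,\qquad f\ge f'/n\ \text{ on }\R^d,
\]
where the normalised remainder $f'$ of the series has law $\Pi$ and is independent of $W_n$.

On $W_n$, the joint density of $(w_1,\ldots,w_k)$ is at least $\alpha^k(1-\sum_{j\le k}w_j)^{\alpha-1}\ge\alpha^kn^{-\alpha}$. The density of each $\theta_j$ is at least $\exp\{-\Tr(SQ_j)/2-O(\kappa^3)\}$. Therefore
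\[
\log\Pi(W_n)\ge-T_S(u)/2-O(k\kappa^3)\ge-T_S(q)/2-o(n).
\]
For the observations outside $B$, keep only the allocations in which they all come from different components. By the P\'olya urn scheme,
\[
\int\prod_{X_i\notin B}\frac{f'(X_i)}n\,\Pi(\ddr f')\ge\prod_{X_i\notin B}\frac{\alpha\,m(X_i)}{n(\alpha+n)},\qquad m=\int\phi_\theta\,P_0(\ddr\theta).
\]
Restricting the last integral to $\|\mu\|\le1$ and $I\le(1+\|x\|)^2Q\le2I$ shows that $-\log m(x)\lesssim1+\log(1+\|x\|)$. By \eqref{eq:tail}, the product is at least $e^{-o_P(n)}$. Combining these bounds with \eqref{eq:ulln} gives $\log Z_n\ge nJ_n(q)-o_P(n)$, and hence \eqref{eq:den}.

\medskip\noindent\emph{Step 2: truncation.} Let $k_n=\lceil n\log^2n\rceil$ and $\tau_j=\Tr Q_j$, and put
\[
E_n=\Big\{\sum_{j\le k_n}\tau_j\le N,\quad\sum_{j>k_n}w_j(1+\tau_j^{d/2})\le1/n\Big\}.
\]
Under the prior, $\tau_1$ has a finite exponential moment and $\E\sum_{j>k_n}w_j=\{\alpha/(1+\alpha)\}^{k_n}$. The inequalities of Chernoff and Markov give $-\log\Pi(E_n^c)\gtrsim n\log^2n$. By Jensen's inequality, $\E\|f\|_\infty^{2n}\le\E\tau_1^{dn}=e^{O(n\log n)}$. The Cauchy--Schwarz inequality and \eqref{eq:den} now show that the posterior probability of $E_n^c$ is $o_P(1)$.

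On $E_n$, apply Lemma~\ref{lem:net} to the first $k_n$ terms of $f$. The remaining terms have $\|\cdot\|_*$-norm at most $1/n$, so $\|\omega f-u\|_*\le2\kappa^{-4d}$. Also $f\le N^{d/2}+1$. By \eqref{eq:tail}--\eqref{eq:onB}, uniformly on $E_n$,
\begin{equation}\label{eq:num}
\Pn\log f\le F\log v+o_P(1),\qquad R:=\frac{T_S(v)}{2n}\le\frac Un+o(1),
\end{equation}
where $U=\frac12\sum_{j\le k_n}\Tr(SQ_j)\one\{\tau_j>\kappa^4\}$. Since $\Tr(SQ_j)$ is chi-squared, for each $\varepsilon\in(0,1)$ there is $a>0$ such that, for large $n$,
\begin{equation}\label{eq:mgf}
\E e^{(1-\varepsilon)U}\le(1+e^{-a\kappa^4})^{k_n}\longrightarrow1.
\end{equation}

\medskip\noindent\emph{Step 3: concentration.} Put $q=v/\|v\|_1\in\M$, and note that $\|v\|_1\le1+\kappa^{-d}$. From $J_n(q^{[1/2]})\le V_n$ and \eqref{eq:infl} we get $F\log v-R/2\le V_n+d$ for large $n$. Fix $\delta>0$, and let $A_n\subset E_n$ be the event that $F\log v-R\le V_n-\delta$. On $A_n$, combine these two inequalities with weights $2\varepsilon$ and $1-2\varepsilon$. For small $\varepsilon$ this gives
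\[
F\log v-(1-\varepsilon)R\le V_n-(1-2\varepsilon)\delta+2\varepsilon d\le V_n-\delta/2.
\]
By \eqref{eq:num} and \eqref{eq:mgf},
\[
\int_{A_n}\prod_{i\le n}f(X_i)\,\ddr\Pi\le\exp\{nV_n-n\delta/2+o_P(n)\}.
\]
So $A_n$ has posterior probability $o_P(1)$, by \eqref{eq:den}. This remains true if $\delta$ tends to zero slowly enough.

On $E_n\setminus A_n$ we then have $J_n(q)+\log\|v\|_1\ge V_n-o(1)$. It follows that $q$ is $o(1)$-optimal and that $\|v\|_1\to1$. Since $\|\omega f-v\|_1\to0$ and $\omega\le1$, we get $\|f-\omega f\|_1\to0$, and thus $\|f-q\|_1\to0$. Finally, \eqref{eq:onB} gives $|f-v|\le o(1)v+\kappa^{-d}h$ on $B$. As $F(B)\to1$ and $h/q$ is bounded in $F$-probability by Lemma~\ref{lem:opt}(b), we conclude that $\rho_F(f,q)\to0$. All these limits are uniform on $E_n\setminus A_n$. \qed

\medskip
We shall use Proposition~\ref{prop:var}, together with \eqref{eq:pull}, in the following form. Let $\rho$ be the $L^1$ distance or $\rho_F$, and consider pairs $(q_n)$, $(q_n')$ of asymptotically optimal sequences for $S$ and $S_g$.
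\begin{itemize}
\item[T1.] If every pair satisfies $\rho(q_n,q_n')\to0$, then $\rho(f_1,f_2^g)\to0$ in probability.
\item[T2.] If $\rho(f_1,f_2^g)\to0$ in probability, then some pair satisfies $\rho(q_n,q_n')\to0$.
\end{itemize}
Both follow from the triangle inequality. For T1, the supremum of $\rho(q,q')$ over $\delta_n$-optimal pairs tends to zero. For T2, choose for each large $n$ an outcome at which $f_1$ and $f_2^g$ are close to each other and to approximate maximisers.

\subsection{Proof of Theorem~\ref{thm:line}}\label{app:line}

Here $d=1$, and $\phi_j$ denotes a component with mean $\mu_j$ and standard deviation $\sigma_j$. Let $H(t)=F\log p_t$.

\begin{lemma}\label{lem:hist}
The function $H$ is finite and nondecreasing, and the following hold.
\begin{enumerate}
\item[(a)] For $A\ge1$, $p_{At}\le2\sqrt A\,p_t$ and $\|p_{At}-p_t\|_1^2\le2\{H(At)-H(t)\}$. Moreover $H(2t)-H(t)\le\|p_{2t}-p_t\|_1$.
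\item[(b)] For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for $t\ge1$, some $r\in\M$ satisfies $r\ge e^{-\varepsilon}p_t$ and $T(r)\le C_\varepsilon t$.
\item[(c)] If $q\in\M$ and $T(q)\le t$, then
\[
e^{\frac23\{F\log q-H(t)\}}\le F\big[(q/p_t)^{2/3}\big]\le\int q^{2/3}p_t^{1/3}+O\big(\{T(q)/t\}^{2/15}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:cells}
\sum_{I\in\D_t}|I|^{-2}\le5+11t.
\end{equation}
The initial cells contribute less than $5$. Each halved interval $J$ has two halves, which contribute at most $8|J|^{-2}$. It contains a halved interval $J_0$ that is minimal for inclusion. The minimal intervals are disjoint and satisfy $|J_0|^{-2}<tF(J_0)$, and the sum of $|J|^{-2}$ over the halved intervals containing $J_0$ is at most $\frac43|J_0|^{-2}$. This proves \eqref{eq:cells}.

Since $p_t$ is bounded, $H(t)<\infty$. By Gibbs' inequality, $H(t)\ge F\log p$ for any density $p$ that is constant on the initial cells. Taking $p$ proportional to $|I|^{-2}$ on the initial cell $I$ shows that $H(t)>-\infty$, by \eqref{eq:L}.

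(a) A half $I'$ of a cell $I\in\D_t$ satisfies $4tF(I')|I'|^2\le1$. So each cell is halved at most once between $t$ and $4t$, and $p_{t'}\le2p_t$ for $t\le t'\le4t$. Iteration gives the first bound. The partitions are nested, so $H(At)-H(t)=\int p_{At}\log(p_{At}/p_t)$, and the second bound is Pinsker's inequality. Finally, $\int p_{2t}\log(p_{2t}/p_t)\le\int(p_{2t}-p_t)^2/p_t$ and $|p_{2t}-p_t|\le p_t$.

(b) Fix a finite Gaussian mixture density that is at least $e^{-\varepsilon}$ on $[0,1]$. One is obtained by convolving the uniform density on a slightly larger interval with a narrow Gaussian, and discretising. Place a rescaled copy with weight $F(I)$ on each cell of positive mass, and use \eqref{eq:cells}.

(c) The first inequality is Jensen's. Let $M=\{t/T(q)\}^{1/5}\ge1$. For a cell $I$, let $a_I$ be the sum of the oscillations of $w_j\phi_j$ on $I$ over the $j$ with $\sigma_j>M|I|$, and let $b_I$ be the same sum over the other $j$. Then $q\le\inf_Iq+a_I+b_I$ on $I$, so
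\[
F\big[(q/p_t)^{2/3}\big]\le\sum_IF(I)^{1/3}|I|^{2/3}\Big\{(\inf_Iq)^{2/3}+a_I^{2/3}+b_I^{2/3}\Big\}.
\]
The first of the three sums is at most $\int q^{2/3}p_t^{1/3}$. By H\"older's inequality and $\int|\phi_j'|\le1/\sigma_j$, the second is at most
\[
\Big(\sum_I|I|a_I\Big)^{2/3}\le\Big(\sum_jw_j\frac{\sigma_j}M\int|\phi_j'|\Big)^{2/3}\le M^{-2/3}.
\]
For the third, the stopping rule gives $F(I)^{1/3}|I|^{2/3}\le t^{-1/3}$. An interval of length $\sigma_j$ meets at most $M+2$ cells of length at least $\sigma_j/M$. So the sum of $(\sup_I\phi_j)^{2/3}$ over all such cells is $O(M\sigma_j^{-2/3})$. The third sum is therefore at most a constant times
\[
Mt^{-1/3}\sum_j(w_j/\sigma_j)^{2/3}\le M\{T(q)/t\}^{1/3},
\]
again by H\"older's inequality. The choice of $M$ completes the proof.
\end{proof}

Parts (b) and (c) give, for large $t$ and all $A\ge1$,
\[
H(t/C_\varepsilon)-\varepsilon\le\Lambda(t)\le H(At)+O(A^{-2/15}).
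\]
Both $H$ and $\Lambda$ are nondecreasing, $\varepsilon$ is arbitrarily small and $A$ is arbitrarily large. Together with (a), this shows that
\begin{equation}\label{eq:equiv}
\Lambda(2t)-\Lambda(t)\to0\iff H(2t)-H(t)\to0\iff\|p_{2t}-p_t\|_1\to0.
\end{equation}

When $F$ is singular, two densities can be close in $L^1$ and far apart on the support of $F$. The next lemma shows that approximate maximisers cannot behave in this way.

\begin{lemma}\label{lem:conv}
Let $(q_n)$ and $(q_n')$ be asymptotically optimal for $S$ and $S'$. If $\|q_n-q_n'\|_1\to0$, then $\rho_F(q_n,q_n')\to0$.
\end{lemma}

\begin{proof}
Write $q=q_n$ and $q'=q_n'$. Fix $M\ge1$ and put $t=M^8n$. Call $I\in\D_t$ \emph{bad} if some component of $q$ or $q'$ satisfies $\mathrm{dist}(\mu_j,I)\le M\sigma_j$ and $|I|>\sigma_j/M^2$. One component makes at most $2M^3+2$ cells bad, each of mass at most $1/(t|I|^2)\le M^4/(t\sigma_j^2)$. By Lemma~\ref{lem:opt}(a), the bad cells have total mass at most
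\[
4M^7\{T(q)+T(q')\}/t=O(1/M).
\]

Let $I$ be any other cell. If $\mathrm{dist}(\mu_j,I)\le M\sigma_j$, then $|I|\le\sigma_j/M^2$, and $\log\phi_j$ varies by at most $2/M$ on $I$. Otherwise $\phi_j\le\eta\phi_j^{[1/2]}$ on $I$, where $\eta=\sqrt2e^{-M^2/4}$. Denoting cell averages by a bar, we obtain on $I$
\[
q\le e^{2/M}\bar q+\eta q^{[1/2]},\qquad\overline{q'}\le e^{2/M}q'+\eta\,\overline{q'^{[1/2]}}.
\]
With $k=|q-q'|+\eta q'^{[1/2]}$, it follows that, $F$-almost everywhere outside the bad cells,
\[
\frac q{q'}\le e^{4/M}+\eta\,\frac{q^{[1/2]}}{q'}+e^{2/M}\,\frac{\bar k}{p_n}\,\frac{p_n}{q'}.
\]
The ratios $q^{[1/2]}/q'$ and $p_n/q'$ do not depend on $M$. They are bounded in $F$-probability, by Lemmas~\ref{lem:opt}(b) and~\ref{lem:hist}(b). By Lemma~\ref{lem:hist}(a),
\[
F(\bar k/p_n)\le2M^4F(\bar k/p_t)\le2M^4\|k\|_1=2M^4\{\eta+o(1)\}.
\]
Let $n\to\infty$ and then $M\to\infty$. Since $M^4\eta\to0$, we get $F(q/q'>1+\varepsilon)\to0$ for every $\varepsilon>0$. The same holds with $q$ and $q'$ exchanged.
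\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Clearly (i) implies (ii). Under (ii), T2 gives asymptotically optimal sequences for $S$ and $c^{-2}S$ that merge in $L^1$. Lemma~\ref{lem:conv}, Lemma~\ref{lem:kink} and \eqref{eq:equiv} then give (iii).

Assume (iii). By Lemma~\ref{lem:hist}(a), $H(an)-H(n)\to0$ and $\|p_{an}-p_n\|_1\to0$ for every $a>0$. By Lemma~\ref{lem:hist}(b), $V_n\ge H(an)-\varepsilon-\|S\|C_\varepsilon a/2$. Taking first $\varepsilon$ and then $a$ small shows that $V_n\ge H(n)-o(1)$.

Any asymptotically optimal $(q_n)$ therefore satisfies $F\log q_n\ge H(An)-o(1)$ for every fixed $A$. It also has $T(q_n)=O(n)$. For large $A$, Lemma~\ref{lem:hist}(c) gives
\[
\liminf_n\int q_n^{2/3}p_{An}^{1/3}\ge1-O(A^{-2/15}).
\]
Replacing $p_{An}$ by $p_n$ changes the integral by at most $\|p_{An}-p_n\|_1^{1/3}=o(1)$. Hence $\int q_n^{2/3}p_n^{1/3}\to1$. By H\"older's inequality this integral is at most $(\int\sqrt{q_np_n})^{2/3}$, so $\|q_n-p_n\|_1\to0$. The argument applies to every $S$, and $p_n$ does not depend on $S$. Thus T1 gives (i), and Proposition~\ref{prop:var} gives $\|f_1-p_n\|_1\to0$ in probability.
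\end{proof}

\subsection{Proofs of the multivariate results}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Clearly (i) implies (ii), and (ii) implies (iii) by T2 and Lemma~\ref{lem:kink}.

Assume (iii), so that $\Lambda(an)-\Lambda(n)\to0$ for all $a>0$. Let $(q_n)$ and $(q_n')$ be asymptotically optimal for $S$ and $S_g$. By \eqref{eq:VL} with $t=an$ and $a$ small, $F\log q_n$ and $F\log q_n'$ are both at least $\Lambda(n)-o(1)$. The mixture $(q_n+q_n')/2$ has total precision $O(n)$, so its expected logarithm is at most $\Lambda(n)+o(1)$. Therefore
\[
F\log\cosh\Big(\frac12\log\frac{q_n}{q_n'}\Big)=F\log\frac{q_n+q_n'}{2\sqrt{q_nq_n'}}\longrightarrow0.
\]
So $\rho_F(q_n,q_n')\to0$, and T1 gives (i). The last assertion is \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
There are $s<d$ and a compact set $E$, with $F(E)>0$, which is covered by at most $\sigma^{-s}$ balls of radius $\sigma$ for all small $\sigma$. Let $r$ be the equally weighted mixture of Gaussians with covariance $\sigma^2I$ at their centres. Then $r\gtrsim\sigma^{s-d}$ on $E$ and $T(r)\le d\sigma^{-s-2}$. The mixture $(r+h)/2$ shows that
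\[
\Lambda(2d\sigma^{-s-2})\ge F(E)(d-s)\log(1/\sigma)-O(1).
\]
Condition (iii) of Theorem~\ref{thm:multi} would imply $\Lambda(t)=o(\log t)$, so it fails.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prod}]
Write $x=(z,y)\in\R\times\R^{d-1}$, let $\psi$ be the standard normal density of $y$, and put $\tilde p_t(z,y)=p_t(z)\psi(y)$. The proof of Theorem~\ref{thm:line} uses $d=1$ only through Lemmas~\ref{lem:hist} and~\ref{lem:conv}. We check them with $\tilde p_t$ in place of $p_t$.

The function $H$ changes by a constant, so Lemma~\ref{lem:hist}(a) is unaffected. For (b), multiply each component of $r$ by $\psi$, which adds $d-1$ to the trace of its precision. The cells of positive mass have bounded length, so the total precision grows at most by a factor depending on $\varepsilon$ and $G$.

For (c), write $q(z,y)=q_Y(y)q(z\mid y)$. For each $y$, $q(\cdot\mid y)$ is a univariate Gaussian mixture with precisions $(Q_j)_{11}$, whose sum is at most $T(q)$. Apply the second inequality of (c) to it and to $G$. Multiply by $q_Y^{2/3}\psi^{1/3}$, whose integral is at most one, and integrate over $y$. This gives (c) for $q$, $F$ and $\tilde p_t$.

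In Lemma~\ref{lem:conv}, define bad cells and cell averages separately for each $y$, using the conditional means and variances. The bad cells have $G$-mass $O(1/M)$ for every $y$. The Mahalanobis distance from a component's mean is at least the conditional standardised distance, so the pointwise bounds hold with $\eta=2^{d/2}e^{-M^2/4}$. Finally, $F(\bar k/\tilde p_t)\le\|k\|_1$ by Fubini's theorem. The rest of that proof is unchanged.
\end{proof}

\subsection{Proofs for the examples}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(a) We assign masses to dyadic intervals as $t$ increases, starting with mass one on $[0,1)$. A cell $I$ of mass $w>0$ is halved when $t$ passes $1/(w|I|^2)$. At that moment we either share its mass equally or give it all to the left half. An equal division leaves the histogram unchanged, and an unequal one changes it by $w$ in $L^1$.

We proceed in rounds $m=1,2,\ldots$. Round $m$ starts with equal divisions, until every cell has mass at most $2^{-m}$. The positive masses are powers of $1/2$, so the cells of positive mass can be grouped into $2^m$ regions of mass $2^{-m}$ each. The regions are then treated one after another. While a region is being treated, divisions inside it are unequal and all others are equal. The number of its cells of positive mass stays fixed, and their lengths tend to zero. We end its treatment once $t$ has at least doubled and these cells satisfy $\sum|I|^{1/m}\le4^{-m}$.

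The largest cell mass tends to zero, so the masses define an atomless distribution $F_0$, whose partitions $\D_t$ are those of the construction. For every $m$, its support is covered by closed intervals with $\sum|I|^{1/m}\le2^{-m}$. It therefore has Hausdorff dimension zero. An interval $[t,2t)$ meets the treatment periods of at most two regions, and each cell is halved at most once during it. So $\|p_{2t}-p_t\|_1$ is at most the total mass of those regions, which tends to zero. Theorem~\ref{thm:line} applies.

(b) Let $F_1$ be the law of a number whose $k$th binary digit is $0$ when $k$ is a perfect square, the other digits being independent and fair. A dyadic interval of length $2^{-k}$ has mass at most $2^{-k+\sqrt k}$. Hence $F_1(I)\lesssim|I|^s$ for all intervals $I$ and each fixed $s<1$, and sets of Hausdorff dimension less than one are null.

All dyadic intervals of length $2^{1-k}$ and positive mass have the same mass $w$. For $t=4^{k-1}/w$ they are cells of $\D_t$, and they are halved exactly once in $\D_{2t}$. If $k$ is a perfect square, then $\|p_{2t}-p_t\|_1=1$. So condition (iii) of Theorem~\ref{thm:line} fails.
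\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slow}]
Let $\mathscr C$ be the set of continuous densities $f^*$ with $\phi/2\le f^*\le3\phi/2$, with the distance $\|(f-f')/\phi\|_\infty$. It is a complete metric space and an admissible class. Let $\Delta_n(f^*)=\E\|f_1-f_2^g\|_1$. This is the expectation of a fixed bounded function of the sample, so it is continuous in $f^*$.

If the proposition were false, $\mathscr C$ would be the union over $k$ of the closed sets $\{\Delta_n\le\varepsilon_n\text{ for all }n\ge k\}$. By Baire's theorem, one of them would contain a nonempty open set $\mathscr O$. The uniform version of Theorem~\ref{thm:line} would then give
\begin{equation}\label{eq:unif}
\sup_{f^*\in\mathscr O}\|p_{2t}-p_t\|_1\longrightarrow0.
\end{equation}

Moving a point of $\mathscr O$ slightly towards $\phi$, we find $f_0^*\in\mathscr O$ with $\|f_0^*/\phi-1\|_\infty<1/2$. For a small $\eta>0$, the densities
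\[
f_m^*(x)=f_0^*(x)+\eta\sin(2^{m+1}\pi x)\one_{[0,1]}(x),\qquad m\ge1,
\]
all belong to $\mathscr O$. On $[0,1]$ they lie between two positive constants. Their cells in $[0,1)$ therefore have lengths of order $t^{-1/3}$, uniformly in $m$. So there are $a>0$ and an integer $l$ such that, for large $m$, these cells have length at least $2^{-m}$ at $t_m=a8^m$ and at most $2^{-m-1}$ at $2^lt_m$.

The sine term integrates to zero on each cell of the first partition, and has constant sign on each cell of the second. The histograms of $f_0^*$ on both partitions converge to $f_0^*$ uniformly on $[0,1)$. Hence the histograms of $f_m^*$ satisfy
\[
\|p_{2^lt_m}-p_{t_m}\|_1\ge2\eta/\pi-o(1).
\]
Since $l$ is fixed, this contradicts \eqref{eq:unif}.
\end{proof}

\end{document}
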